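\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,dsfont,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{Def}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\id}{\mathds{1}}
\newcommand{\HH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\sC}{\mathsf C}
\newcommand{\sF}{\mathsf F}
\newcommand{\sG}{\mathsf G}
\newcommand{\sJ}{\mathsf J}
\newcommand{\sK}{\mathsf K}
\newcommand{\sL}{\mathsf L}
\newcommand{\sN}{\mathsf N}
\newcommand{\sR}{\mathsf R}
\newcommand{\sT}{\mathsf T}
\newcommand{\W}[1]{\|#1\|_{W_1}}

\title{Stein exponents can be far more robust\\ than the Wasserstein distance predicts}
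\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Girardi, Lee, Hayashi and Lami showed that the generalised quantum Stein's lemma survives every perturbation of an i.i.d.\ source that is sublinear in the quantum Wasserstein distance of order 1. Their alternatives are closed, convex, closed under tensor products, and stable under replacing a site by a full-rank state. We ask to what extent Wasserstein closeness is also necessary. Around an i.i.d.\ source it is: no other source retains all the exponents. Around a typical pure state it is not, by an exponential margin. For each local dimension $d$ we construct a unitary on $n$ qudits that changes the Stein exponent of every $n$-qudit state, against every such alternative, by $O(\log n)$. The constant depends only on $d$ and on the least eigenvalue of the replacer state. With high probability, the same unitary moves a Haar-random pure state by $(2\gamma_d+o(1))n$ in Wasserstein distance, where $\gamma_d$ is the relative radius in the zero-rate quantum Hamming bound. No fixed unitary achieves more, and $2\gamma_d\to1$ as $d\to\infty$. The logarithm is optimal. If alternatives may use one extra level per site and tensor closure is imposed on $n$-site blocks, then two states at distance $wn$ always have Stein exponents that differ by at least $2w\log(n+1)$ for some alternative. This gap rises to $w^2n/3$ when one of the states is diagonal in a product basis.
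\end{abstract}

\tableofcontents

\section{Introduction}

The generalised quantum Stein's lemma (GQSL) describes how well many copies of a state $\rho$ can be distinguished from a convex family $\cS$ of alternatives. At any fixed type I error, the best type II error decays at the rate $D^\infty(\rho\|\cS)$, the regularised relative entropy of resource. The statement goes back to Brand\~ao and Plenio~\cite{BP}, and it was proved by Hayashi and Yamasaki~\cite{HY} and by Lami~\cite{Lami}.

Since no device emits exactly independent and identically distributed (i.i.d.) copies, one would like to know which imperfections leave this rate intact. Lami~\cite{Lami} allowed a constant number of defects, and Mazzola, Sutter and Renner~\cite{MSR} a sublinear number. Girardi, Lee, Hayashi and Lami~\cite{GLHL} then covered all \emph{Wasserstein almost i.i.d.\ sources}~\cite{GDL}, namely those with $\W{\rho_n-\rho^{\otimes n}}=o(n)$. Two estimates behind their theorem make no reference to the i.i.d.\ structure: a continuity bound for the relative entropy of resource~\cite{MSR}, and a blowing-up inequality for subspaces. This suggests that the $W_1$ distance could be the exact measure of the perturbations to which Stein exponents are insensitive.
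\begin{center}
\textit{If two states have nearly the same Stein exponent against every admissible alternative,\\ how close must they be in Wasserstein distance?}
\end{center}
The word `every' matters here. A single family may have symmetries, such as local unitaries for the separable states, which move a state far away at no cost. The assumptions of~\cite{GLHL} impose no symmetry, so such examples do not settle the question.

In this work we answer it up to constant factors. When one of the two states is a product state, or is diagonal in a product basis, the expected picture is correct: a linear $W_1$ distance forces a linear gap between some pair of exponents. In the same spirit, the class of sources in~\cite{GLHL} cannot be enlarged. In general, however, a linear $W_1$ distance on $n$ sites forces only a gap of order $\log n$. We prove this lower bound and construct a single unitary that attains it on almost every pure state. For large local dimension the unitary moves those states across nearly the whole $W_1$ diameter of the state space (Section~\ref{sec:main}). As a consequence, the blowing-up inequality of~\cite{GLHL} has no converse, although its classical counterpart does (Section~\ref{sec:applications}).

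\subsection{Preliminary notation}

Throughout, $\HH=\mathbb C^d$ with $d\ge2$ fixed, and asymptotic notation refers to $n\to\infty$. Logarithms are natural, $\|\cdot\|$ is the operator norm, $S$ is the von Neumann entropy and $h_2$ is the binary entropy. For a unit vector we write $\psi=|\psi\rangle\langle\psi|$. A \emph{product basis} is a tensor product of orthonormal bases of the sites.

The Weyl operators on one site are the $d^2$ products of powers of the shift and clock matrices. For $x\in(\mathbb Z_d^2)^m$, let $P_x$ be the corresponding Weyl string on $m$ sites, and let the \emph{weight} $|x|$ be the number of nonzero coordinates of $x$. The $P_x$ are unitary and orthogonal in the Hilbert--Schmidt inner product, and $P_xP_y$ equals $P_{x+y}$ up to a phase. The channel $\cE_i$ replaces site $i$ by $\id/d$. It is the average of the conjugations by the Weyl operators on that site.

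For a set of states $\cS$, put $D(\rho\|\cS)=\inf_{\sigma\in\cS}D(\rho\|\sigma)$ and
\[
D_H^\varepsilon(\rho\|\cS)=-\log\min\Big\{\sup_{\sigma\in\cS}\Tr[T\sigma]:\ 0\le T\le\id,\ \Tr[T\rho]\ge1-\varepsilon\Big\}.
\]
The \emph{$r$-fattening} $\cV_r$ of a subspace $\cV\subseteq\HH^{\otimes n}$ is the span of the vectors $Y|v\rangle$, where $|v\rangle\in\cV$ and $Y$ acts on at most $r$ sites. The projector onto $\cV$ is $\Pi_{\cV}$.

\subsection{Admissible alternatives and the Stein distance}

\begin{Def}[Admissible alternatives]\label{def:adm}
Let $\cK\supseteq\HH$ be a finite-dimensional space, and let $\omega\ge\lambda\id$ be a state on $\cK$, where $\lambda>0$. Denote by $\cR_I$ the channel that replaces each site in $I$ by $\omega$.
\begin{enumerate}
\item A nonempty set of states on $\cK^{\otimes n}$ is \emph{$\lambda$-admissible} if it is closed, convex and mapped into itself by every $\cR_I$, for some such $\cK$ and $\omega$.
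\item A \emph{$\lambda$-admissible family with block length $n$} is a sequence $\cS=(\cS^{(\ell)})_{\ell\ge1}$ of such sets on $\cK^{\otimes n\ell}$, all with the same $\omega$, that is closed under tensor products.
\end{enumerate}
\end{Def}

Note that $\dim\cK\le1/\lambda$, so $\lambda\le1/d$. For block length one, Definition~\ref{def:adm} is~\cite[Assumption~9]{GLHL}. Any family of that kind, restricted to multiples of $n$ sites, is a family with block length $n$. By the GQSL~\cite{HY}, every state $\rho$ on $\HH^{\otimes n}$ has the Stein exponent
\[
\lim_{\ell\to\infty}\frac1\ell D_H^\varepsilon\big(\rho^{\otimes\ell}\big\|\cS^{(\ell)}\big)=D^\infty(\rho\|\cS):=\lim_{\ell\to\infty}\frac1\ell D\big(\rho^{\otimes\ell}\big\|\cS^{(\ell)}\big)\qquad\forall\,\varepsilon\in(0,1).
\]
This is an exponent per block, so it is typically of order $n$.

\begin{Def}[Stein distance]
For states $\rho,\rho'$ on $\HH^{\otimes n}$ and $0<\lambda\le1/d$, set
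\[
\Delta_\lambda(\rho,\rho')=\sup_{\cS}\big|D^\infty(\rho\|\cS)-D^\infty(\rho'\|\cS)\big|,
\]
where $\cS$ ranges over the $\lambda$-admissible families with block length $n$.
\end{Def}

\begin{rem}
We impose tensor closure on blocks in order to exclude a trivial degeneracy. Closure at the level of single sites lets an alternative be shifted by one site. The states $|01\rangle^{\otimes\ell}$ and $|10\rangle^{\otimes\ell}$ would then always have the same exponent.
\end{rem}

\subsection{The quantum Wasserstein distance of order 1}

We use the dual form of the distance of De Palma, Marvian, Trevisan and Lloyd~\cite{DMTL}:
\begin{equation}\label{eq:dual}
\W{\rho-\rho'}=\max_{\|H\|_L\le1}\Tr[(\rho-\rho')H],\qquad \|H\|_L=2\max_i\min_{H_i}\|H-H_i\|.
\end{equation}
Here $H$ and $H_i$ are self-adjoint, and $H_i$ acts trivially on site $i$. The following facts are proved in~\cite{DMTL}.
\begin{itemize}
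\item[(W1)] One has $\W{\rho-\rho'}\le\frac n2\|\rho-\rho'\|_1$. If $\Tr_i\rho=\Tr_i\rho'$ for some site $i$, then $\W{\rho-\rho'}=\frac12\|\rho-\rho'\|_1$.
\item[(W2)] The distance is additive: $\W{\rho^{\otimes\ell}-\rho'^{\otimes\ell}}=\ell\,\W{\rho-\rho'}$.
\item[(W3)] If $\sigma$ is a product state, then $\W{\rho-\sigma}\le\sqrt{\frac n2D(\rho\|\sigma)}$ (Marton's inequality).
\end{itemize}
Write $w=\frac1n\W{\rho-\rho'}$. Applying the continuity bound~\cite[Proposition~3.1]{MSR} to tensor powers gives
\begin{equation}\label{eq:MSR}
\Delta_\lambda(\rho,\rho')\le n\Big(3h_2(w)+12\,w\log\frac1\lambda\Big)\qquad\text{whenever } w\le\tfrac12 .
\end{equation}
Our question is how far~\eqref{eq:MSR} can be reversed.

\subsection{Comparison with previous works}

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Work} & \textbf{Pair of states} & \textbf{Stein distance}\\
\midrule
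Mazzola--Sutter--Renner~\cite{MSR} & arbitrary, $w\le1/2$ & $O(h_2(w)\,n)$\\
Theorem~\ref{thm:reverse} & one is diagonal in a product basis & $\ge w^2n/3$\\
Theorem~\ref{thm:reverse} & arbitrary & $\ge2w\log(n+1)$\\
Theorem~\ref{thm:main} & typical $\psi$ and $U_n\psi U_n^\dagger$, $w\to2\gamma_d$ & $O(\log n)$\\
\bottomrule
\end{tabular}
\caption{Bounds on $\Delta_\lambda$ at Wasserstein distance $wn$, for fixed $d$ and fixed $\lambda\le1/(4d)$.}
\label{table}
\end{table}

The robustness theorems of~\cite{Lami,MSR,GLHL} give sufficient conditions for an exponent to be preserved. In the other direction,~\cite[Remark~15]{GDDL} exhibits a weakly almost i.i.d.\ source that violates the converse part of Stein's lemma. Bergh and LaRacuente~\cite{BL} identify the largest permutation-closed class of sources on which a given exponent is achievable against a given family. We instead compare two arbitrary states against all families at once. To our knowledge, neither a reverse form of~\eqref{eq:MSR} nor an obstruction to one was known. Table~\ref{table} summarises the bounds.

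Earlier estimates suggest that few-body operations cause small $W_1$ displacements. A superposition of $r$-site defects in an i.i.d.\ state stays within distance $2\sqrt{rn}$ of it~\cite[Lemma~2.3]{MSR}; see also~\cite[Corollary~18]{GDL}. A Hamiltonian $A$ supported on one set of $k$ sites moves states at speed $O(k\|A\|)$~\cite[Theorem~6]{LBKJL}. Our Hamiltonian has bounded norm and is a \emph{sum} of $k$-body terms with $k=O(\log n)$, and in constant time it produces a displacement exponential in $k$.

Several ideas in the proofs come from elsewhere. The Lipschitz condition in~\eqref{eq:dual} resembles the constraint in the negative-weight adversary bound~\cite{HLS}, while fattening resembles polynomial degree. Our example was guided by this analogy, by the separation of these two quantities due to Ambainis and Belovs~\cite{AB}, and by the hardness of simulating dense Hamiltonians of small norm~\cite{CK}. Those results constrain only oracle queries, whereas a $W_1$ witness must control every single-site operation, and we do not use them. Splitting an operator into a recording part and an erasing part is in the spirit of Zhandry's compressed oracles~\cite{Zhandry}. The model of a semicircular variable as a shift plus its adjoint is standard in free probability~\cite{VDN}. Our witness includes a cutoff of the distance operator used in~\cite{DT,GLHL}. The logarithmic commutator bound in Section~\ref{sec:stability} is akin to the small incremental entangling theorem~\cite{VMV}. Finally, we use a theorem of Ma, Tan and Wright on Haar-random codes~\cite{MTW}.

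\section{A large displacement that Stein exponents barely detect}\label{sec:main}

We begin with an elementary observation, which shows that along an i.i.d.\ state the main theorem of~\cite{GLHL} already covers every source that it could.

\begin{prop}[The Wasserstein class is maximal]\label{prop:iid}
Let $\rho$ be a state on $\HH$, and let $\rho_n$ be states on $\HH^{\otimes n}$. Suppose that
\[
\limsup_{n\to\infty}\frac1nD_H^\varepsilon(\rho_n\|\sigma^{\otimes n})\le D(\rho\|\sigma)
\]
for every full-rank state $\sigma$ on $\HH$ and every $\varepsilon\in(0,1)$. Then $\W{\rho_n-\rho^{\otimes n}}=o(n)$.
\end{prop}

\begin{proof}
Let $\delta\in(0,1)$. By~\cite[Theorem~12]{RLD}, there is a state $\tilde\rho_n$ with $\frac12\|\tilde\rho_n-\rho_n\|_1\le\sqrt\delta$ and $\tilde\rho_n\le\exp\big(D_H^{1-\delta}(\rho_n\|\sigma^{\otimes n})\big)\,\sigma^{\otimes n}$. Hence $D(\tilde\rho_n\|\sigma^{\otimes n})\le D_H^{1-\delta}(\rho_n\|\sigma^{\otimes n})$. The triangle inequality and (W1)--(W3) give
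\[
\limsup_{n\to\infty}\frac1n\W{\rho_n-\rho^{\otimes n}}\le\sqrt\delta+\sqrt{\tfrac12D(\rho\|\sigma)}+\tfrac12\|\rho-\sigma\|_1 .
\]
Take $\sigma=(1-p)\rho+p\id/d$ and let $\delta,p\to0$.
\end{proof}

The families $\{\sigma^{\otimes n}\}$ are admissible, so any room for improvement lies with correlated reference states. Let $\gamma_d$ be the unique number in $(0,\frac12)$ such that
\begin{equation}\label{eq:gamma}
h_2(\gamma_d)+\gamma_d\log(d^2-1)=\log d .
\end{equation}
Thus there are $d^{n+o(n)}$ Weyl strings of weight at most $\gamma_dn$ on $n$ sites. One has $2\gamma_2\approx0.379$ and $2\gamma_d\ge1-\frac{\log2}{\log d}$. Our main result is the following.

\begin{thm}[Logarithmic effect, maximal displacement]\label{thm:main}
For every $d\ge2$ there are a constant $c_d$ and, for all large $n$, a unitary $U_n$ on $\HH^{\otimes n}$ with the following properties. Let $\rho$ be any state on $\HH^{\otimes n}$, let $\rho'=U_n\rho U_n^\dagger$, and let $\cS$ be any $\lambda$-admissible set on $n$ sites.
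\begin{enumerate}
\item \emph{(Exponents).} For $\frac1n\le\theta\le1$, and in particular for $\theta=1$, the state $\rho_\theta=(1-\theta)\rho+\theta\rho'$ satisfies
\[
\max\Big\{\big|D(\rho_\theta\|\cS)-D(\rho\|\cS)\big|,\ \Delta_\lambda(\rho,\rho_\theta)\Big\}\le c_d\,\theta\log\frac1\lambda\,\log n .
\]
\item \emph{(One-shot tests).} For $\varepsilon,\delta>0$ with $\varepsilon+\delta<1$,
\[
D_H^\varepsilon(\rho\|\cS)\le D_H^{\varepsilon+\delta}(\rho'\|\cS)+c_d\log\frac2\delta\,\log\frac1\lambda\,\log n .
\]
\item \emph{(Blowing up).} For $\delta\in(0,1)$, every subspace $\cV$ and every $r\ge c_d\log\frac2\delta\log n$,
\[
\Tr[\rho\,\Pi_{\cV}]\le\Tr[\rho'\,\Pi_{\cV_r}]+\delta .
\]
\item \emph{(Displacement).} If $\psi$ is a Haar-random pure state on $\HH^{\otimes n}$, then
\[
\frac1n\W{\psi-U_n\psi U_n^\dagger}\longrightarrow2\gamma_d\qquad\text{in probability.}
\]
For any sequence of unitaries chosen independently of $\psi$, the left-hand side is at most $2\gamma_d+o(1)$ with probability tending to one.
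\end{enumerate}
Items 2 and 3 also hold with $\rho$ and $\rho'$ exchanged.
\end{thm}

The next theorem shows that the logarithm in item 1 cannot be reduced, and that no such example exists around a classical state.

\begin{thm}[Reverse continuity bounds]\label{thm:reverse}
Let $0<\lambda\le1/(4d)$, let $\rho,\rho'$ be states on $\HH^{\otimes n}$, and put $w=\frac1n\W{\rho-\rho'}$.
\begin{enumerate}
\item \emph{(Arbitrary states).} $\Delta_\lambda(\rho,\rho')\ge2w\log(n+1)$.
\item \emph{(A classical reference).} If $\rho$ is diagonal in a product basis, then $\Delta_\lambda(\rho,\rho')\ge w^2n/3$. If $\rho'$ is diagonal in the same basis, then $\Delta_\lambda(\rho,\rho')\ge wn\log4$.
\end{enumerate}
These gaps are achieved by families with $\dim\cK\le d+1$, and already by their first members $\cS^{(1)}$ without regularisation.
\end{thm}

\begin{proof}
Both theorems are proved in Section~\ref{sec:proofs}. Section~\ref{sec:stability} gives a stability result for bounded few-body Hamiltonians. Section~\ref{sec:ham} constructs $U_n$ and deduces items 1--3 of Theorem~\ref{thm:main}, and Section~\ref{sec:witness} proves item 4. Theorem~\ref{thm:reverse} is proved in Section~\ref{sec:reverse}.
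\end{proof}

Theorem~\ref{thm:main} covers every local space $\cK\supseteq\HH$, including $\cK=\HH$. The proof of Theorem~\ref{thm:reverse} does use the extra level, and we do not claim its bounds for alternatives confined to $\HH$.

\section{Applications}\label{sec:applications}

\subsection{The least Stein distance at a given Wasserstein distance}

\begin{cor}
Fix $d\ge2$ and $w_0<2\gamma_d$. For all large $n$, all $w\in[\frac1n,w_0]$ and all $0<\lambda\le1/(4d)$,
\[
2w\log(n+1)\le\inf\big\{\Delta_\lambda(\rho,\rho'):\W{\rho-\rho'}=wn\big\}\le\frac{c_d}{\gamma_d}\,w\log\frac1\lambda\,\log n .
\]
\end{cor}

\begin{proof}
The lower bound is Theorem~\ref{thm:reverse}. By item 4 of Theorem~\ref{thm:main}, there is a pure state $\rho$ with $w_1:=\frac1n\W{\rho-U_n\rho U_n^\dagger}\ge\max\{w_0,\gamma_d\}$. Set $\theta=w/w_1$. Since $w_1\le1$, we have $\frac1n\le\theta\le\min\{1,w/\gamma_d\}$. Moreover $\W{\rho-\rho_\theta}=wn$, and item 1 gives the upper bound.
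\end{proof}

\subsection{The blowing-up estimates have no converse}

The Wasserstein assumption enters the information-spectrum analysis of~\cite{GLHL} through the estimate~\cite[Lemma~31]{GLHL}
\[
\Tr[\rho\,\Pi_{\cV}]\le\Tr[\rho'\,\Pi_{\cV_r}]+\tfrac1r\W{\rho-\rho'}.
\]
Classically, inequalities of this form characterise closeness in normalised $W_1$ distance. Indeed, suppose that two distributions on strings satisfy $p(V)\le p'(V_r)+\delta$ for every set $V$, where $V_r$ is the Hamming neighbourhood of radius $r$. Strassen's theorem~\cite{Strassen} then couples them within distance $r$, except with probability $\delta$. Hence $\W{p-p'}\le r+\delta n$. The quantum analogue fails.

\begin{cor}
For every $d\ge2$ there are pure states $\psi_n,\psi_n'$ on $\HH^{\otimes n}$ and radii $r=O(\log^2n)$ such that, for all large $n$ and all subspaces $\cV$,
\[
\Tr[\psi_n\Pi_{\cV}]\le\Tr[\psi_n'\Pi_{\cV_r}]+\tfrac1n,\qquad\Tr[\psi_n'\Pi_{\cV}]\le\Tr[\psi_n\Pi_{\cV_r}]+\tfrac1n,
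\]
and yet $\W{\psi_n-\psi_n'}=(2\gamma_d+o(1))n$.
\end{cor}

\begin{proof}
Combine items 3 and 4 of Theorem~\ref{thm:main}, with $\delta=1/n$.
\end{proof}

\subsection{Block i.i.d.\ sources}

The phenomenon already occurs among sources to which the GQSL applies, as soon as correlations within blocks are allowed.

\begin{cor}
For every $\zeta>0$ there are $d$, $n$ and pure states $\psi,\psi'$ on $(\mathbb C^d)^{\otimes n}$ such that
\[
\frac1{n\ell}\W{\psi^{\otimes\ell}-\psi'^{\otimes\ell}}\ge1-\zeta\qquad\forall\,\ell\ge1,
\]
while the Stein exponents per site of these two sources differ by at most $\zeta\log\frac1\lambda$, for every $\lambda$ and every $\lambda$-admissible family with block length $1$ or $n$.
\end{cor}

\begin{proof}
Choose $d$ with $2\gamma_d>1-\zeta$. Then choose $n$ so large that $c_d\log n\le\zeta n$ and item 4 of Theorem~\ref{thm:main} provides a state $\psi$ displaced by at least $(1-\zeta)n$. Put $\psi'=U_n\psi U_n^\dagger$, and use (W2) and item 1.
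\end{proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:reverse}}\label{sec:proofs}

We will take $U_n=e^{i\tau_0A}$, where $\tau_0$ is a constant and $A$ is a Hamiltonian with polynomially many terms. The proof of Theorem~\ref{thm:main} has three ingredients.
\begin{itemize}
\item Proposition~\ref{prop:stability}. If $\|A\|$ is bounded and each term acts on $O(\log n)$ sites, then $U_n$ has only a logarithmic effect on testing.
\item Proposition~\ref{prop:shift}. If the terms are spread out at random, then right multiplication by $A$ acts on operators of weight at most $n/2$ like a shift plus its adjoint. The shift almost commutes with left multiplication by single-site operators.
\item Proposition~\ref{prop:witness}. For typical $\psi$, the map $Y\mapsto Y|\psi\rangle$ is almost isometric on operators of low weight, and it turns left multiplication into physical operations. The shift then yields a Lipschitz observable that separates $\psi$ from $U_n\psi U_n^\dagger$.
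\end{itemize}
We make no attempt to optimise the numerical constants in the construction.

\subsection{Ouverture. Stability under bounded few-body evolutions}\label{sec:stability}

\begin{prop}\label{prop:stability}
Let $A=\sum_{s=1}^MA_s$ be self-adjoint on $\HH^{\otimes n}$, with $\|A\|\le9$. Suppose that $\|A_s\|\le1$ and that $A_s$ acts on a set $I_s$ of at most $k$ sites, where $k\ge2$. Let $U=e^{i\tau A}$ with $|\tau|\le2$. Let $\rho$ be a state on $\HH^{\otimes n}$ and $\cS$ a $\lambda$-admissible set, and put
\[
\rho_\theta=(1-\theta)\rho+\theta\,U\rho U^\dagger,\qquad\Lambda=M^2\lambda^{-2k},\qquad\kappa=\lceil140+\log(1/\delta)\rceil .
\]
For $\theta\in[0,1]$, $p\in(0,\frac12]$, $\delta\in(0,1)$, $\varepsilon\in(0,1-\delta)$ and every subspace $\cV\subseteq\HH^{\otimes n}$,
\begin{align}
|D(\rho_\theta\|\cS)-D(\rho\|\cS)|&\le h_2(\theta)+50\,\theta\log(\Lambda/p)+2p,\label{eq:stabD}\\
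D_H^\varepsilon(\rho\|\cS)&\le D_H^{\varepsilon+\delta}(\rho_1\|\cS)+\kappa\log\Lambda+4,\label{eq:stabH}\\
\Tr[\rho\,\Pi_{\cV}]&\le\Tr[\rho_1\Pi_{\cV_{k\kappa}}]+\delta.\label{eq:stabV}
\end{align}
The right-hand side of~\eqref{eq:stabD} also bounds $\Delta_\lambda(\rho,\rho_\theta)$.
\end{prop}

\begin{proof}
We first extend $A$ to $\cK^{\otimes n}$ by applying the unital completely positive map $Y\mapsto Y\oplus\frac{\Tr Y}{d}\id_{\HH^\perp}$ on every site. This increases neither norms nor supports, and the extension acts as $A$ on $\HH^{\otimes n}$. We keep the same notation for it.

\paragraph{Step 1: Domination by replacers.} Let $Y\ge0$. Averaging over Weyl strings on $I$ shows that $Y\le(\dim\cK)^{|I|}\,\id_I\otimes\Tr_IY$. We also have $\Tr_{I_s}[A_sYA_s^\dagger]\le\Tr_{I_s}Y$, $\dim\cK\le1/\lambda$ and $\id\le\omega/\lambda$. Together these give $A_sYA_s^\dagger\le\lambda^{-2k}\cR_{I_s}(Y)$. By the Cauchy--Schwarz inequality,
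\begin{equation}\label{eq:dom}
AYA\le M\sum_sA_sYA_s^\dagger\le\Lambda\,\cM(Y),\qquad\cM:=\frac1M\sum_s\cR_{I_s}.
\end{equation}
The channel $\cM$ maps $\cS$ into itself.

\paragraph{Step 2: Relative entropy.} Let $\cS_p$ be the set of positive definite $X\in\cS$ with $\cM(X)\le X/p$. If $\sigma\in\cS$ is positive definite, then
\[
X=(1-p)\sum_{j\ge0}p^j\cM^j(\sigma)
\]
belongs to $\cS_p$ and satisfies $X\ge(1-p)\sigma$. Any $\sigma\in\cS$ can be made positive definite by mixing in an arbitrarily small amount of $\omega^{\otimes n}\in\cS$. By operator monotonicity of the logarithm, every state $\xi$ therefore satisfies
\begin{equation}\label{eq:Sp}
D(\xi\|\cS)\le D(\xi\|\cS_p)\le D(\xi\|\cS)+2p .
\end{equation}

Fix $X\in\cS_p$ and put $L=\Lambda/p$, so that $L\ge e^2$. By~\eqref{eq:dom}, $AXA\le LX$. The entire function $\Phi(z)=X^zAX^{-z}$ thus has norm at most $\sqrt L$ on the lines $\operatorname{Re}z=\pm\frac12$, and at most $9$ on the imaginary axis. The three-lines theorem gives $\|\Phi(z)\|\le9L^{|\operatorname{Re}z|}$ for $|\operatorname{Re}z|\le\frac12$. Cauchy's estimate on the circle $|z|=1/\log L$ then yields
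\[
\big\|[\log X,A]\big\|=\|\Phi'(0)\|\le9e\log L .
\]
Consequently $\|U^\dagger(\log X)U-\log X\|\le18e\log L\le50\log L$. Since $0\le S(\rho_\theta)-S(\rho)\le h_2(\theta)$, we obtain
\[
|D(\rho_\theta\|X)-D(\rho\|X)|\le h_2(\theta)+50\,\theta\log L .
\]
Together with~\eqref{eq:Sp}, this proves~\eqref{eq:stabD}.

The bound~\eqref{eq:stabD} does not depend on the total number of sites. We may therefore apply it on $n\ell$ sites with $A$ acting on one block, and pass from $\rho^{\otimes\ell}$ to $\rho_\theta^{\otimes\ell}$ in $\ell$ steps. Dividing by $\ell$ proves the claim about $\Delta_\lambda$.

\paragraph{Step 3: Tests and subspaces.} The Taylor polynomial of $e^{i\tau A}$ of degree $\kappa$ has error at most $18^{\kappa+1}/(\kappa+1)!\le e^{-\kappa}\le\delta/4$. Dividing it by $1+\delta/4$ gives an operator
\[
B=\sum_{j=0}^\kappa b_jA^j,\qquad\|B\|\le1,\qquad\|B-U\|\le\delta/2,\qquad\sum_j|b_j|\le e^2 .
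\]
For every test $0\le T\le\id$, the operator $BTB^\dagger$ is again a test, and
\begin{equation}\label{eq:newtest}
\Tr[\rho_1BTB^\dagger]\ge\Tr[\rho\,T]-\delta .
\end{equation}
Iterating~\eqref{eq:dom} gives $A^j\sigma A^j\le\Lambda^j\cM^j(\sigma)$ for $\sigma\in\cS$. By Cauchy--Schwarz again,
\[
\Tr[\sigma BTB^\dagger]\le e^2\sum_j|b_j|\Tr[TA^j\sigma A^j]\le e^4\Lambda^\kappa\sup_{\sigma'\in\cS}\Tr[T\sigma'] .
\]
This proves~\eqref{eq:stabH}. Finally, $B\cV\subseteq\cV_{k\kappa}$, so $B\Pi_{\cV}B^\dagger\le\Pi_{\cV_{k\kappa}}$. Taking $T=\Pi_{\cV}$ in~\eqref{eq:newtest} proves~\eqref{eq:stabV}.
\end{proof}

\subsection{First act. A Hamiltonian that generates an approximate shift}\label{sec:ham}

From now until the end of Section~\ref{sec:witness}, $n$ is large. Set
\[
q=\lceil6\log_dn\rceil,\qquad Q=d^q,\qquad t=\lceil400\log Q\rceil,\qquad m=n-q .
\]
Thus $n^6\le Q\le dn^6$ and $q,t=O(\log n)$. We call the first $q$ sites the \emph{hub} and identify their Hilbert space with $\mathbb C^Q$. The other $m$ sites form the \emph{bulk}. The Hamiltonian will be a $Q\times Q$ matrix whose entries are Weyl strings on the bulk.

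\subsubsection{Choosing the strings and the signs}

To each ordered pair $a\ne b$ in $\{1,\dots,Q\}$ we attach a label $v_{ab}\in(\mathbb Z_d^2)^m$, with $v_{ba}=-v_{ab}$. Its \emph{gain} at $x\in(\mathbb Z_d^2)^m$ is
\[
g_{ab}(x)=|x+v_{ab}|-|x| .
\]
This is a sum over the support of $v_{ab}$ of terms in $\{-1,0,1\}$, each depending on one coordinate of $x$. Note that $g_{ba}(x+v_{ab})=-g_{ab}(x)$.

\begin{lemma}[Well-spread labels]\label{lem:labels}
There are labels of weight $t$ with the following properties.
\begin{itemize}
\item[\rm(L1)] If $|x|\le n/2$, then at most $2n$ ordered pairs $(a,b)$ have $g_{ab}(x)\le t/5$.
\item[\rm(L2)] If $\{a,b\}\ne\{a',b'\}$, the supports of $v_{ab}$ and $v_{a'b'}$ share at most $t/20$ sites.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $t$ disjoint groups of $\mu=\lfloor m/t\rfloor$ bulk sites. For $a<b$, form $v_{ab}$ by picking a uniform site in each group and giving it a uniform nonzero value. All choices are independent.

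Fix $x$ with $|x|\le n/2$, and let $\varphi_j$ be the fraction of its coordinates in group $j$ that are nonzero. The contribution of group $j$ to $g_{ab}(x)$ has mean $1-\varphi_j-\varphi_j/(d^2-1)\ge1-\frac43\varphi_j$. Since $\sum_j\varphi_j\le n/(2\mu)=(\frac12+o(1))t$, the mean of $g_{ab}(x)$ is at least $0.3t$. Hoeffding's inequality gives
\[
\Pr\big[g_{ab}(x)\le t/5\big]\le e^{-t/200}\le Q^{-2},
\]
and the same holds for $g_{ba}(x)$. Call an unordered pair bad if one of its two gains is at most $t/5$. There are at most $Q^2/2$ unordered pairs, and they are bad independently, each with probability at most $2Q^{-2}$. The probability that at least $n$ are bad is therefore at most $1/n!$. Summing over $x$, we see that (L1) fails with probability at most $d^{2n}/n!\to0$.

Two independent labels share more than $t/20$ sites with probability at most $2^t\mu^{-t/20}$. There are at most $Q^4\le e^{t/100}$ pairs of labels, and $\mu\to\infty$. So the probability that (L2) fails also tends to zero.
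\end{proof}

Fix such labels. Given signs $\xi_{ab}=\pm1$ for $a<b$, put $V_{ab}=\xi_{ab}P_{v_{ab}}$ and $V_{ba}=V_{ab}^\dagger$, and define
\begin{equation}\label{eq:A}
A=\frac1{\sqrt Q}\sum_{a\ne b}|a\rangle\langle b|\otimes V_{ab}.
\end{equation}

\begin{lemma}[Bounded norm]
There is a choice of signs for which $\|A\|\le9$.
\end{lemma}

\begin{proof}
Choose the signs independently and uniformly. Let $A_0$ be the real symmetric $Q\times Q$ matrix with zero diagonal and off-diagonal entries $\xi_{ab}/\sqrt Q$. For a real unit vector $y$, Hoeffding's inequality gives $\Pr[|\langle y,A_0y\rangle|>4]\le2e^{-4Q}$. The unit sphere has a $\frac14$-net with at most $9^Q$ points, and $\|A_0\|$ is at most twice the maximum of $|\langle y,A_0y\rangle|$ over this net. Hence $\Pr[\|A_0\|>8]\le e^{-Q}$. Since always $\|A_0\|\le\sqrt Q$, for $j=n^2$ we have
\[
\mathbb E\|A_0\|^{2j}\le8^{2j}+Q^je^{-Q}\le2\cdot8^{2j}.
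\]
Now expand $\mathbb E\Tr A^{2j}$ and $\mathbb E\Tr A_0^{2j}$ as sums over closed walks. The expected product of signs along a walk is $0$ or $1$. In the first sum it is multiplied by the trace of a unitary on the bulk, which has modulus at most $d^m$. Therefore
\[
\mathbb E\|A\|^{2j}\le\mathbb E\Tr A^{2j}\le d^m\,\mathbb E\Tr A_0^{2j}\le2d^n8^{2j}.
\]
Some choice of signs thus has $\|A\|\le8(2d^n)^{1/(2n^2)}\le9$.
\end{proof}

Fix such signs. To choose the evolution time, let $s|j\rangle=|j+1\rangle$ be the shift on $\ell^2(\{0,1,\dots\})$. In the state $|0\rangle$, the odd moments of $s+s^\dagger$ vanish and the even moments are the Catalan numbers. Hence
\[
\langle0|e^{i\tau(s+s^\dagger)}|0\rangle=\sum_{j\ge0}\frac{(-1)^j\tau^{2j}}{j!\,(j+1)!}.
\]
This equals $1$ at $\tau=0$, and is at most $1-2+\frac43-\frac49+\frac4{45}<0$ at $\tau=2$. Let $\tau_0\in(0,2)$ be a zero, and define
\[
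U_n=e^{i\tau_0A}.
\]

\begin{proof}[Proof of items 1--3 of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:stability} to~\eqref{eq:A}, with $M\le Q^2$ and $k=q+t$. Then $k=O(\log n)$, $\log\Lambda=O(\log\frac1\lambda\log n)$ and $\kappa=O(\log\frac2\delta)$, with constants depending only on $d$. Items 2 and 3 follow, and using $-\tau_0$ in place of $\tau_0$ exchanges the two states. For item 1 take $p=1/n$. When $\theta\ge1/n$ we have $h_2(\theta)\le\theta\log(en)$ and $2p\le2\theta$, which gives the claim.
\end{proof}

\subsubsection{The weight-raising part of right multiplication}

We regard the operators on $\HH^{\otimes n}$ as a Hilbert space, with $\langle Y,Y'\rangle=d^{-n}\Tr[Y^\dagger Y']$. It has the orthonormal basis
\[
E_{c,a,x}=\sqrt Q\,|c\rangle\langle a|\otimes P_x .
\]
On this space define
\[
\sR Y=YA,\qquad\sL_uY=uY,\qquad\sN E_{c,a,x}=|x|\,E_{c,a,x}.
\]
Thus $\sN$ measures the weight on the bulk only. Let $\Pi_j$ be the spectral projector onto $\sN\le j$, and abbreviate $\Pi=\Pi_{n/2}$. The map $\sR$ is self-adjoint, has norm at most $9$, and commutes with every $\sL_u$. By~\eqref{eq:A},
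\begin{equation}\label{eq:R}
\sR E_{c,a,x}=\frac1{\sqrt Q}\sum_{b\ne a}z_{a,b,x}\,E_{c,b,x+v_{ab}},\qquad|z_{a,b,x}|=1 .
\end{equation}
Let $\sC$ be the part of $\sR$ that strictly raises $\sN$. It is obtained by keeping the terms of~\eqref{eq:R} with $g_{ab}(x)>0$. Since $\sR$ is self-adjoint, $\sC^\dagger$ consists of the terms with $g_{ab}(x)<0$.

\begin{prop}[An approximate shift]\label{prop:shift}
Put $\eta=2/n^2$. Then
\begin{equation}\label{eq:shift}
\big\|(\sR-\sC-\sC^\dagger)\Pi\big\|\le\eta,\qquad\big\|\Pi(\sC^\dagger\sC-\id)\Pi\big\|\le\eta .
\end{equation}
If $u$ is a Weyl operator on one bulk site, then $\sC_u=\sL_u^\dagger\sC\sL_u$ changes the weight by at most $t$, and
\begin{equation}\label{eq:commute}
\big\|\Pi(\sC_u-\sC)\Pi\big\|\le\eta .
\end{equation}
\end{prop}

\begin{proof}
We use the Schur test: a matrix whose absolute row and column sums are at most $\eta$ has norm at most $\eta$. Note that $2n/\sqrt Q\le\eta$.

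The map $\sR-\sC-\sC^\dagger$ is self-adjoint, commutes with $\Pi$, and consists of the terms with zero gain. By (L1), each column with $|x|\le n/2$ contains at most $2n$ such terms, each of modulus $Q^{-1/2}$. This gives the first bound in~\eqref{eq:shift}.

Next let $|x|\le n/2$. The vector $\sC^\dagger\sC E_{c,a,x}$ is a sum of basis vectors with coefficients of modulus $1/Q$, indexed by the pairs $(b,a')$ such that
\[
g_{ab}(x)>0\qquad\text{and}\qquad g_{ba'}(x+v_{ab})<0 .
\]
Each term with $a'=a$ equals $E_{c,a,x}/Q$. By (L1), the number of these terms lies between $Q-1-2n$ and $Q-1$. If $a'\ne a$, then by (L2) adding $v_{ab}$ alters at most $t/20$ coordinates in the support of $v_{ba'}$. Therefore
\[
g_{ba'}(x)\le g_{ba'}(x+v_{ab})+t/10<t/5 .
\]
By (L1), there are at most $2n$ such pairs $(b,a')$ in total. The absolute column sums of the self-adjoint matrix $\Pi(\sC^\dagger\sC-\id)\Pi$ are thus at most $(4n+1)/Q\le\eta$. This gives the second bound.

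Finally, write $u=P_y$ with $|y|\le1$. Conjugation by $\sL_u$ fixes $\sR$, and turns $\sN$ into the diagonal operator with eigenvalues $|x+y|$. So $\sC_u$ consists of the terms of~\eqref{eq:R} with $g_{ab}(x+y)>0$. In particular it changes the weight by at most $t$. Since $|g_{ab}(x+y)-g_{ab}(x)|\le2$, a term occurs in $\sC_u-\sC$ only if
\[
|g_{ab}(x)|=|g_{ba}(x+v_{ab})|\le2 .
\]
Apply (L1) at $x$ for the columns, and at $x+v_{ab}$ for the rows. Every row and column of $\Pi(\sC_u-\sC)\Pi$ then has at most $2n$ nonzero entries, each of modulus $Q^{-1/2}$. This proves~\eqref{eq:commute}.
\end{proof}

\subsection{Second act. The displacement of a typical state}\label{sec:witness}

We need the following result, in the case of a one-dimensional code.

\begin{lemma}[{\cite[Theorem~1.11]{MTW}}]\label{lem:MTW}
There is a universal constant $C$ with the following property. Let $Y_1,\dots,Y_L$ be unitaries on $\mathbb C^N$ with $\Tr[Y_i^\dagger Y_j]=0$ for $i\ne j$, and suppose that
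\[
\nu:=3\Big(\sqrt{L/N}+C\sqrt{L(\log N)^3/N}\Big)<1 .
\]
If $|\psi\rangle$ is Haar-random, then with probability at least $1-2N^{-(\log N)^2}$ all singular values of the matrix with columns $Y_i|\psi\rangle$ lie in $[1-\nu,1+\nu]$.
\end{lemma}

Fix $0<\gamma<\gamma_d$, and set $r=\lfloor\gamma n\rfloor$ and $r'=r+2t$. Then $r'\le n/2$. The range of $\Pi_{r'}$ has an orthonormal basis of Weyl strings on all $n$ sites. By~\eqref{eq:gamma}, its dimension is at most
\[
Q^2\exp\Big(nh_2(r'/n)+r'\log(d^2-1)\Big)\le d^ne^{-\Omega(n)}.
\]
Define $\sJ Y=Y|\psi\rangle$. By Lemma~\ref{lem:MTW}, with probability tending to one,
\begin{equation}\label{eq:iso}
\big\|\Pi_{r'}(\sJ^\dagger\sJ-\id)\Pi_{r'}\big\|\le1/n .
\end{equation}
All error terms below are uniform over the states $\psi$ that satisfy~\eqref{eq:iso}.

\subsubsection{The Lipschitz observable}

Our witness is
\[
H=\sJ\sK\sJ^\dagger,\qquad\text{where}\qquad\sK=\tfrac12(\sF\sG+\sG\sF),\qquad\sF=(r-\sN)_+,\qquad\sG=\id-2\sC\sC^\dagger .
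\]
The cutoff $\sF$ decreases by one per unit of weight. The factor $\sG$ supplies a sign that single-site operations can hardly change.

\begin{prop}\label{prop:witness}
If~\eqref{eq:iso} holds, then $\|H\|_L\le1+o(1)$ and $\|H\|\le(1+o(1))r$.
\end{prop}

\begin{proof}
For a Weyl operator $u$ on one bulk site, put
\[
\sG_u=\sL_u^\dagger\sG\sL_u=\id-2\sC_u\sC_u^\dagger,\qquad\sT=\Pi\sC\Pi,\qquad\sT_u=\Pi\sC_u\Pi .
\]
Both $\sC$ and $\sC_u$ change the weight by at most $t$, and $r+2t\le n/2$. Hence
\[
\sG\Pi_r=(\id-2\sT\sT^\dagger)\Pi_r,\qquad\sG_u\Pi_r=(\id-2\sT_u\sT_u^\dagger)\Pi_r .
\]
Proposition~\ref{prop:shift} gives $\|\sT\|^2\le1+\eta$ and $\|\sT_u-\sT\|\le\eta$. It follows that
\begin{equation}\label{eq:G}
\|\sG\Pi_r\|\le1+2\eta,\qquad\|(\sG_u-\sG)\Pi_r\|\le5\eta .
\end{equation}
In particular $\|\sK\|\le(1+2\eta)r$. Since $\sK=\Pi_{r'}\sK\Pi_{r'}$, the bound on $\|H\|$ follows from~\eqref{eq:iso}.

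For every unitary $u$ we have the exact identity $u\sJ=\sJ\sL_u$. So if a map $\sK'$ commutes with $\sL_u$ for all Weyl operators $u$ on site $i$, then $\sJ\sK'\sJ^\dagger$ commutes with these $u$, and hence acts trivially on site $i$. Left multiplications on the hub commute with $\sR$ and $\sN$, and therefore with $\sK$. Thus $H$ acts trivially on the hub.

Now let $i$ be a bulk site, and let $\sN_i$ measure the weight on the other bulk sites. Define
\[
\sF_i=\big(r-\tfrac12-\sN_i\big)_+,\qquad\sG_i=\frac1{d^2}\sum_u\sG_u,\qquad\sK_i=\tfrac12(\sF_i\sG_i+\sG_i\sF_i),
\]
where $u$ runs over the Weyl operators on site $i$. These three maps commute with all the corresponding $\sL_u$. So $H_i=\sJ\sK_i\sJ^\dagger$ acts trivially on site $i$.

Since $\sN-\sN_i$ has eigenvalues $0$ and $1$, we have $\|\sF-\sF_i\|\le\frac12$, and both $\sF$ and $\sF_i$ are supported in the range of $\Pi_r$. The difference $\sK-\sK_i$ is the self-adjoint part of
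\[
\sG(\sF-\sF_i)+(\sG-\sG_i)\sF_i .
\]
It is supported in the range of $\Pi_{r'}$, and by~\eqref{eq:G} its norm is at most $\frac12+\eta+5\eta r=\frac12+O(1/n)$. By~\eqref{eq:iso}, $2\|H-H_i\|\le1+O(1/n)$.
\end{proof}

\subsubsection{Proof of item 4 of Theorem~\ref{thm:main}: lower bound}

\paragraph{Step 1: Reduction to $\sG$.} Let $f$ be a fixed complex polynomial of degree $k$. The operator $f(A)=f(\sR)\id$ has bounded norm and lies in the range of $\Pi_{kt}$. By~\eqref{eq:iso},
\[
\Pi_{r'}\sJ^\dagger\sJ f(A)=f(A)+O(1/n).
\]
Here and below, error terms are measured in the norm of $\langle\cdot,\cdot\rangle$. We also have $\sF f(A)=rf(A)+O(\log n)$. Using~\eqref{eq:G}, we conclude that
\begin{equation}\label{eq:expect}
\langle\psi|f(A)^\dagger Hf(A)|\psi\rangle=r\,\big\langle f(A),\sG f(A)\big\rangle+o(n).
\end{equation}

\paragraph{Step 2: Passing to the exact shift.} Put $Y_j=\sC^j\id$ for $0\le j\le k+1$, and $Y_{-1}=0$. These operators have weight $O(\log n)$. On such weights, Proposition~\ref{prop:shift} applies and $\sC$ and $\sG$ are bounded. The identity has weight zero, so $\sC^\dagger Y_0=0$. Hence~\eqref{eq:shift} gives, for $0\le j\le k$,
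\[
\sC^\dagger Y_j=Y_{j-1}+o(1),\qquad\sR Y_j=Y_{j+1}+Y_{j-1}+o(1).
\]
The first relation implies by induction that $\langle Y_j,Y_{j'}\rangle=\delta_{jj'}+o(1)$ for $j,j'\le k$. It also gives $\sG Y_0=Y_0$ and $\sG Y_j=-Y_j+o(1)$ for $1\le j\le k$. The second relation gives
\[
f(A)=\sum_{j=0}^k\alpha_jY_j+o(1),\qquad\text{where}\qquad\alpha=f(s+s^\dagger)|0\rangle .
\]
Therefore
\begin{equation}\label{eq:sign}
\big\langle f(A),\sG f(A)\big\rangle=2|\alpha_0|^2-\|\alpha\|^2+o(1).
\end{equation}

\paragraph{Step 3: The two expectation values.} For $f=1$, equations~\eqref{eq:expect} and~\eqref{eq:sign} give $\Tr[\psi H]=r+o(n)$.

Next fix $\zeta\in(0,\frac13)$, and choose $f$ with $|f(x)-e^{i\tau_0x}|\le\zeta$ on $[-9,9]$. Then $\|\alpha\|\ge1-\zeta$, and $|\alpha_0|\le\zeta$ by the choice of $\tau_0$. So the right-hand side of~\eqref{eq:sign} is at most $-1+3\zeta+o(1)$. Since $\|f(A)-U_n\|\le\zeta$, replacing $f(A)$ by $U_n$ on the left of~\eqref{eq:expect} costs at most $3\zeta\|H\|$. Thus
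\[
\Tr\big[U_n\psi U_n^\dagger H\big]\le(-1+6\zeta)r+o(n).
\]
By Proposition~\ref{prop:witness} and~\eqref{eq:dual}, every $\psi$ satisfying~\eqref{eq:iso} obeys
\[
\W{\psi-U_n\psi U_n^\dagger}\ge(2-6\zeta)\gamma n-o(n).
\]
As $\zeta>0$ and $\gamma<\gamma_d$ were arbitrary, the lower bound follows.

\subsubsection{Proof of item 4 of Theorem~\ref{thm:main}: upper bound}

Now fix $\gamma\in(\gamma_d,\frac12)$. The number $L$ of Weyl strings of weight at most $\gamma n$ on $n$ sites satisfies $L/d^n\to\infty$. Let $\bar\psi$ be the average of $P_x\psi P_x^\dagger$ over these strings. A single-site unitary moves a state by at most one, by (W1). Hence $\W{\psi-\bar\psi}\le\gamma n$.

For a traceless unitary $P$ we have $\mathbb E|\langle\psi|P|\psi\rangle|^2=1/(d^n+1)$. Thus $\mathbb E\Tr\bar\psi^2\le L^{-1}+d^{-n}$, and
\[
\mathbb E\big\|\bar\psi-\id/d^n\big\|_1\le\sqrt{d^n\,\mathbb E\Tr\bar\psi^2-1}\le\sqrt{d^n/L}\longrightarrow0 .
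\]
By (W1), $\W{\psi-\id/d^n}\le(\gamma+o(1))n$ with probability tending to one. For any fixed unitary $U$, the state $U\psi U^\dagger$ is again Haar-random and obeys the same bound. The triangle inequality, followed by $\gamma\downarrow\gamma_d$, completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Third act. Reverse continuity}\label{sec:reverse}

It remains to turn Lipschitz observables into alternatives. The extra level makes each replacement costly, so that a prescribed state $X$ becomes the optimal alternative.

\begin{lemma}[Alternatives from observables]\label{lem:gibbs}
Let $0<\lambda\le1/(4d)$, let $H$ be self-adjoint on $\HH^{\otimes n}$, and let $\beta>0$. Suppose that $\cE_i(e^{\pm\beta H})\le4e^{\pm\beta H}$ for every site $i$ and both signs. Then
\[
\Delta_\lambda(\rho,\rho')\ge\beta\,\big|\Tr[(\rho-\rho')H]\big|
\]
for all states $\rho,\rho'$ on $\HH^{\otimes n}$.
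\end{lemma}

\begin{proof}
Take $\cK=\HH\oplus\mathbb C$ and $\omega=\frac1{4d}\id_{\HH}\oplus\frac34$. For either sign, let $X=e^{\pm\beta H}/\Tr e^{\pm\beta H}$, viewed as a state on $\cK^{\otimes n}$ supported on $\HH^{\otimes n}$. The sets
\[
\cS^{(\ell)}=\operatorname{conv}\big\{\cR_I(X^{\otimes\ell}):I\subseteq\{1,\dots,n\ell\}\big\}
\]
form a $\lambda$-admissible family with block length $n$. Each $\cR_I(X^{\otimes\ell})$ commutes with the projector onto $\HH^{\otimes n\ell}$. Its block on that subspace is
\[
4^{-|I|}\Big(\prod_{i\in I}\cE_i\Big)(X^{\otimes\ell})\le X^{\otimes\ell},
\]
where we applied the hypothesis once for each site of $I$. The same bound then holds for every element of $\cS^{(\ell)}$. By operator monotonicity of the logarithm, $D(\xi^{\otimes\ell}\|\cS^{(\ell)})=\ell D(\xi\|X)$ for every state $\xi$ on $\HH^{\otimes n}$. Hence, for both signs,
\[
\Delta_\lambda(\rho,\rho')\ge\big|S(\rho')-S(\rho)\mp\beta\Tr[(\rho-\rho')H]\big| .
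\]
One of the two right-hand sides is at least $\beta|\Tr[(\rho-\rho')H]|$.
\end{proof}

\begin{proof}[Proof of item 1 of Theorem~\ref{thm:reverse}]
Let $H$ attain the maximum in~\eqref{eq:dual}. Any two states are at $W_1$ distance at most $n$, so the spectrum of $H$ lies in an interval of length $n$. For a unitary $u$ on one site, $H'=uHu^\dagger$ has the same spectrum as $H$ and satisfies $\|H'-H\|\le1$. Therefore, for $x\ge0$,
\[
\Big\|\frac{d}{dx}\,e^{xH'}e^{-xH}\Big\|=\big\|e^{xH'}(H'-H)e^{-xH}\big\|\le e^{xn}.
\]
Take $\beta=\frac2n\log(n+1)$ and integrate from $0$ to $\beta/2$. This gives $\|e^{\beta H'/2}e^{-\beta H/2}\|\le2$, that is,
\[
u\,e^{\beta H}u^\dagger\le4e^{\beta H}.
\]
Averaging over the Weyl operators on site $i$ yields $\cE_i(e^{\beta H})\le4e^{\beta H}$. The same argument applies to $-H$. Lemma~\ref{lem:gibbs} now gives $\Delta_\lambda(\rho,\rho')\ge\beta wn=2w\log(n+1)$.
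\end{proof}

\begin{proof}[Proof of item 2 of Theorem~\ref{thm:reverse}]
Write $\Delta=\Delta_\lambda(\rho,\rho')$. Let $\rho'_j$ be the state $\rho'$ dephased in the given basis on the first $j$ sites, so that $\rho'_0=\rho'$ and $\rho'_n$ is diagonal.

Dephasing is an average over products of single-site unitaries, so it does not increase $\|\cdot\|_L$. Hence an optimal observable $H$ for the diagonal pair $\rho,\rho'_n$ can be taken diagonal. Its entries on neighbouring strings differ by at most one. The hypothesis of Lemma~\ref{lem:gibbs} therefore holds with $\beta=\log4$. Since $\Tr[\rho'H]=\Tr[\rho'_nH]$, we obtain
\begin{equation}\label{eq:classical}
\W{\rho-\rho'_n}\le\Delta/\log4 .
\end{equation}
This settles the case of diagonal $\rho'$.

For general $\rho'$, consider the family of all states that are diagonal in the tensor powers of the basis. It is admissible with $\cK=\HH$ and $\omega=\id/d$. The exponent of $\rho$ against it is zero, and that of $\rho'$ is $S(\rho'_n)-S(\rho')$, with or without regularisation. So $S(\rho'_n)-S(\rho')\le\Delta$.

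We now telescope, as in the proof of Marton's inequality~\cite{DMTL}. We have $\Tr_j\rho'_{j-1}=\Tr_j\rho'_j$ and $D(\rho'_{j-1}\|\rho'_j)=S(\rho'_j)-S(\rho'_{j-1})$. By (W1), Pinsker's inequality and Cauchy--Schwarz,
\[
\W{\rho'-\rho'_n}\le\sum_{j=1}^n\sqrt{\tfrac12\big(S(\rho'_j)-S(\rho'_{j-1})\big)}\le\sqrt{n\Delta/2}.
\]
Combining this with~\eqref{eq:classical} gives $wn\le\Delta/\log4+\sqrt{n\Delta/2}$. If $\Delta\le n$, the right-hand side is at most $\sqrt{3n\Delta}$, so $\Delta\ge w^2n/3$. If $\Delta>n$, the same conclusion holds because $w\le1$.
\end{proof}

\end{document}
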